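# A Short Proof of Oracle Efficiency for Spline-Backfitted Estimators in Generalized Geoadditive Models

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yu, Wang, Wang, Liu, and Yang (2019) estimate each univariate component of a generalized geoadditive model by a local linear fit, with the other components replaced by penalized spline pilots. Their main theorem places this estimator uniformly within $O_{\rm a.s.}(n^{-1/2}\log n)$ of the oracle that knows those components. We give a short proof, which yields the sharper rate $(\log n/n)^{1/2}$ and includes the boundary. We assume iid data with five conditional moments, a design density bounded above and below, a smooth concave quasi-likelihood, and a Lipschitz kernel and univariate components. The pilot space is quasi-uniform, of dimension $O(n^{2/5})$, with approximation and penalty errors $O\{(\log n/n)^{1/2}\}$. The bandwidth has order between $n^{-3/5}\log n$ and $n^{-1/5}$. With the spline approximation orders used by Yu et al., this covers every tuning sequence allowed in their theorem. The only substantial result quoted in the proof is the matrix Bernstein inequality.

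**KEYWORDS:** Bivariate splines; Convexity; Local polynomial; Newton step; Oracle efficiency; Quasi-likelihood.

## 1. Introduction

Counts and binary outcomes recorded over a region often depend nonlinearly on both covariates and location. Traffic crashes in census block groups are the example that led Yu et al. (2019) to the generalized geoadditive model (GGAM). They fit all components by splines, and then refit one univariate component at a time by local linear quasi-likelihood. Inference for this spline-backfitted local polynomial (SBL) estimator rests on their Theorem 3, which says that it is uniformly close to an oracle smoother. That theorem is the subject of this article.

A proof meets three difficulties. First, the pilot solves a nonlinear equation in up to $n^{2/5}$ unknowns, and must be linearized with an error of about $n^{-1/2}$. Second, the bivariate splines carry smoothness constraints and a penalty, which complicate calculations in a specific basis. Third, both stages use the same responses. For a noncanonical link this produces a quadratic form in the errors, which the Cauchy–Schwarz inequality alone does not control at small bandwidths.

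Earlier work on two-stage estimators follows two routes. The first expands the pilot and inserts the expansion into the kernel step. Horowitz and Mammen (2004) do this for nonlinear least squares with a link. With $\kappa$ series terms their remainder is $O_p(\kappa^{3/2}/n+n^{-1/2})$, and they assume $\kappa=o(n^{3/10})$ and exponential moments. Wang and Yang (2007) treat the identity link by separating bias from noise and bounding kernel averages of individual B-splines. Liu, Yang, and Härdle (2013), the closest predecessor of Yu et al., extend spline backfitting to generalized additive models. The last two papers allow dependent data, which we do not. The second route resmooths an undersmoothed pilot, as Gregory, Mammen, and Wahl (2021) do for Gaussian additive regression, and leads to a different estimator.

We follow the first route and shorten it in two places.

1. We evaluate the score after one Newton step from a spline approximation of the truth. The step is a sum of independent terms, so it is easily bounded in supremum norm. Convexity then gives existence, the rate, and the linear expansion of the pilot together, with no preliminary consistency argument.
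2. We split that Newton step at the edge of the kernel window. The inside part is small enough for Cauchy–Schwarz. Given the inside observations, the outside part is a centered sum of independent terms. This disposes of the quadratic form.

The proof needs no stable local basis, entrywise bound on an inverse Gram matrix, or $U$-statistic inequality. Under the conditions summarized in the abstract, it gives the rate $(\log n/n)^{1/2}$ on the whole covariate interval. Appendix A derives those conditions from the ones in Yu et al. and explains how we read their smoothness assumption.

The tools have earlier sources. Localization by convexity is as in Hjort and Pollard (1993), and Kuchibhotla (2018) compares M-estimators with a first Newton iterate. Expansions with the dimension growing almost as fast as $n^{2/3}$ go back to Portnoy (1985) and Mammen (1989). Belloni et al. (2015) and Chen and Christensen (2015) use matrix concentration for series estimators. The window split is a form of decoupling by sample splitting, although we have not seen it used for this problem. The online supplement of Yu et al. was not available to us, and no lemma from it is used.

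Section 2 defines the pilot and states its rate. Section 3 gives the oracle theorem and its consequence for confidence bands, and Section 4 concludes. Assumptions are listed in Appendix A and proofs are in Appendix B.

## 2. Methodology

### 2.1. Model Setup

Let $\Omega\subset\mathbb R^2$ be a polygonal domain of area one. We observe iid copies of $(\mathbf Z,Y)$, where $\mathbf Z=(\mathbf X,\mathbf S)$ takes values in $\mathcal Z=[0,1]^p\times\Omega$. For a known link $g$,

$$
g\{\mathrm E(Y\mid \mathbf Z=\mathbf z)\}=\eta(\mathbf z)=\sum_{k=1}^p\beta_k(x_k)+\alpha(\mathbf s),\qquad \mathrm E\beta_k(X_k)=0.
$$

Put $\varepsilon=Y-g^{-1}\{\eta(\mathbf Z)\}$. The quasi-likelihood $\ell$ satisfies $\partial_\mu\ell(\mu,y)=(y-\mu)/\{\sigma^2V(\mu)\}$. For $j=1,2$, let $q_j(t,y)=\partial_t^j\ell\{g^{-1}(t),y\}$ and $\rho_j(t)=\{(g^{-1})'(t)\}^j/[\sigma^2V\{g^{-1}(t)\}]$. Then

$$
q_1(t,y)=\{y-g^{-1}(t)\}\rho_1(t),\qquad q_2(t,y)=\{y-g^{-1}(t)\}\rho_1'(t)-\rho_2(t). \tag{1}
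$$

### 2.2. Spline Approximation

Let $\mathcal U_k^0$ consist of the splines $f_k$ on $[0,1]$ of degree $\varrho\ge1$ and knot spacing $H$ with $\mathrm Ef_k(X_k)=0$. Let $\triangle$ be a triangulation of $\Omega$ with longest edge $|\triangle|$, and let $\mathbb S_d^r(\triangle)$ consist of the $C^r$ piecewise polynomials of degree at most $d$ on it. The integers $p,\varrho,d,r$ are fixed. The pilot space is

$$
\mathcal G=\Big\{f=f_0(\mathbf s)+\sum_{k=1}^pf_k(x_k):\ f_0\in\mathbb S_d^r(\triangle),\ f_k\in\mathcal U_k^0\Big\}.
$$

### 2.3. Penalized Quasi-Likelihood Estimators

For $\lambda\ge0$, the pilot $\widehat\alpha+\sum_k\widehat\beta_k$ maximizes over $\mathcal G$ the criterion

$$
\sum_{i=1}^n\ell[g^{-1}\{f(\mathbf Z_i)\},Y_i]-\frac\lambda2\mathcal E(f_0),\qquad
\mathcal E(f_0)=\sum_{T\in\triangle}\int_T\sum_{j,l=1}^2(\partial_{s_j}\partial_{s_l}f_0)^2. \tag{2}
$$

With $\operatorname{dist}_\infty$ denoting distance in supremum norm, define

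$$
\delta=\Big(\frac{\log n}{n}\Big)^{1/2},\qquad \kappa=H^{-1}+|\triangle|^{-2},
$$

$$
B=\sum_{k=1}^p\operatorname{dist}_\infty(\beta_k,\mathcal U_k^0)+\operatorname{dist}_\infty\{\alpha,\mathbb S_d^r(\triangle)\}+\frac{\lambda}{n|\triangle|^4}.
$$

With the approximation orders used by Yu et al. (see Appendix A),

$$
B=O\{H^{\varrho+1}+|\triangle|^{d+1}+\lambda/(n|\triangle|^4)\}. \tag{3}
$$

**Theorem 1.** *Under Assumptions (C1)–(C6) in Appendix A, almost surely for all large $n$, (2) has a unique maximizer, and*

$$
\sum_{k=1}^p\|\widehat\beta_k-\beta_k\|_{L_2}+\|\widehat\alpha-\alpha\|_{L_2}=O_{\rm a.s.}(\kappa^{1/2}\delta+B).
$$

*If (C6′) holds, the same sum with supremum norms is $O_{\rm a.s.}(\kappa^{1/2}\delta)$.*

**Remark 1.** Given (3), this is the rate in Theorem 1 of Yu et al. Our condition (C6) contains the whole tuning range of their oracle theorem, but excludes part of the range (A6) in which they state the pilot rate. Under moment assumptions alone, some restriction is necessary: Section B.5 gives an example satisfying their (A1)–(A6) in which the pilot fails to exist.

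## 3. Two-Stage Estimator and Simultaneous Confidence Band

Fix $k$, a kernel $K$ and a bandwidth $h=h_k$, and let $K_h(t)=K(t/h)/h$. The SBL estimator $\{\widehat\beta_k^{\rm SBL}(x),\widehat\beta_k^{{\rm SBL}\prime}(x)\}$ is the maximizer in $(a_0,a_1)$ of

$$
\sum_{i=1}^nK_h(X_{ik}-x)\,\ell\Big[g^{-1}\Big\{a_0+a_1(X_{ik}-x)+\widehat\alpha(\mathbf S_i)+\sum_{k'\ne k}\widehat\beta_{k'}(X_{ik'})\Big\},Y_i\Big].
$$

The oracle estimator $\{\widehat\beta_k^o(x),\widehat\beta_k^{o\prime}(x)\}$ uses the true $\alpha$ and $\beta_{k'}$ in place of the pilots.

**Theorem 2.** *Under Assumptions (C1)–(C5), (C6′), (C7) and (C8), almost surely for all large $n$, both estimators exist and are unique at every $x\in[0,1]$, and*

$$
\sup_{x\in[0,1]}\Big\{|\widehat\beta_k^{\rm SBL}(x)-\widehat\beta_k^o(x)|+h\,|\widehat\beta_k^{{\rm SBL}\prime}(x)-\widehat\beta_k^{o\prime}(x)|\Big\}=O_{\rm a.s.}\Big\{\Big(\frac{\log n}{n}\Big)^{1/2}\Big\}.
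$$

This gives both bounds in Theorem 3 of Yu et al., where the rate is $n^{-1/2}\log n$ and the interval is $[h,1-h]$.

To state the consequence for inference, let $f_{X_k}$ be the density of $X_k$, $a_h=(-2\log h)^{1/2}$ and $C(K)=\int K'^2/\int K^2$. For $\alpha_0\in(0,1)$, put

$$
\sigma_{n,k}^2(x)=\frac{\int K^2}{nh\,f_{X_k}(x)\,\mathrm E\{\rho_2(\eta)\mid X_k=x\}},
$$

$$
Q_h(\alpha_0)=a_h+a_h^{-1}\Big[\log\frac{\sqrt{C(K)}}{2\pi}-\log\{-\log\sqrt{1-\alpha_0}\}\Big].
$$

**Corollary 1.** *Under the assumptions of Theorem 2, each of the following holds for $\widehat\beta=\widehat\beta_k^{\rm SBL}$ whenever it holds for $\widehat\beta=\widehat\beta_k^o$:*

*(a) $\sigma_{n,k}^{-1}(x)\{\widehat\beta(x)-\beta_k(x)-m_n\}\to N(0,1)$ in distribution, for a given $x$ and nonrandom $m_n$;*

*(b) $\mathrm P\{\sup_{x\in[h,1-h]}\sigma_{n,k}^{-1}(x)|\widehat\beta(x)-\beta_k(x)|\le Q_h(\alpha_0)\}\to1-\alpha_0$ for every $\alpha_0\in(0,1)$.*

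For the oracle, (a) and (b) concern a one-dimensional smoother. They form Theorem 2 of Yu et al., which we do not reprove. Combined with it, our corollary recovers their Corollary 1 and the band $\widehat\beta_k^{\rm SBL}\pm\sigma_{n,k}Q_h(\alpha_0)$.

## 4. Concluding Remarks

The proof applies one convexity lemma three times: at a Newton iterate for the pilot, at the true value for the oracle, and at the oracle for the SBL estimator. The splines enter only through their approximation error and the equivalence of norms on polynomials. Independence is used in both Bernstein's inequality and the window split, so spatially dependent errors would need further work.

## Appendix A: Regularity Assumptions

All tuning sequences are nonrandom.

**(C1)** Each $\beta_k$ is Lipschitz with $\mathrm E\beta_k(X_k)=0$, and $\alpha$ is bounded.

**(C2)** $\mathbf Z$ has a density bounded away from zero and infinity on $\mathcal Z$.

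**(C3)** $g^{-1}$ is $C^3$ on $\mathbb R$, and $V$ is positive and $C^2$ on the range of $g^{-1}$. Also $\rho_2>0$, and $q_2(t,y)<0$ for all real $t$ and all possible responses $y$.

**(C4)** The observations are iid, $\mathrm E(\varepsilon\mid\mathbf Z)=0$, and $\mathrm E(|\varepsilon|^5\mid\mathbf Z)$ is bounded.

**(C5)** The knots are equally spaced, and every triangle contains a disk of radius $c|\triangle|$ for a fixed $c>0$.

**(C6)** $\kappa\log n=O(n^{3/5})$ and $\kappa^{1/2}B\to0$.

**(C6′)** $\kappa=O(n^{2/5})$ and $B=O(\delta)$. This implies (C6).

**(C7)** $K$ is a symmetric Lipschitz probability density vanishing outside $[-1,1]$.

**(C8)** $h=O(n^{-1/5})$ and $h^{-1}=O(n^{3/5}/\log n)$.

Conditions (C1)–(C5) and (C7) follow from (A1)–(A5) and (A7) of Yu et al., whose kernel is continuous and whose theory uses equally spaced knots. Their (A6′) gives $\kappa=o(n^{2/5})$ and makes each term in (3) $o(\delta)$, so (C6′) holds. Either part of their (A8) gives $h=O(n^{-1/5})$ and $h^{-1}=O(n^c)$ for some $c<3/5$, because their limiting exponent $(3\iota-4)/(10+5\iota)$ is below $3/5$. Thus (C8) holds.

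One point of interpretation concerns (3). As printed, their (A1) gives $\beta_k$ Hölder order $\varrho$ rather than $\varrho+1$, and does not relate $r$ to $d$. However, their Theorem 1 and the limits in (A6′) rely on the orders $H^{\varrho+1}$ and $|\triangle|^{d+1}$, so we read (A1) as supplying these orders. The first holds in supremum norm when $\beta_k^{(\varrho)}$ is Lipschitz (de Boor 2001, chap. XII), and centering at most doubles the error. The second holds under (C5) when $\alpha\in\mathcal W^{d+1,\infty}(\Omega)$ and $d\ge3r+2$ (Lai and Schumaker 2007, chap. 10). Our theorems are stated with the actual error $B$, so they do not depend on this reading.

## Appendix B: Proofs

Write $\mathbb P_n$ for the sample average, and $|\cdot|$ for the Euclidean or operator norm. From now on, $\lesssim$ and $O(\cdot)$ denote bounds that hold almost surely for all large $n$, with nonrandom constants independent of $n$, the observation index and $x$.

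### B.1. Preliminaries

Give $\mathcal G$ the norm $\|f\|^2=\mathrm E\{\rho_2(\eta)f^2\}$, which is equivalent to the $L_2$ norm by (C1)–(C3). Let $\mathbf b$ be the vector of functions in any orthonormal basis. Then $\mathrm E\{\rho_2(\eta)\mathbf b\mathbf b^\top\}=\mathbf I$ and $\|\theta^\top\mathbf b\|=|\theta|$.

**Lemma B.1.** *We have $\dim\mathcal G\lesssim\kappa$. There is a nonrandom set $\mathcal N\subset\mathcal Z$ of $O(\kappa)$ points such that, for all $f\in\mathcal G$ and $0\le j\le p$,*

$$
\|f_j\|\lesssim\|f\|,\qquad \|f_j\|_\infty\lesssim\max_{\mathcal N}|f_j|\lesssim\kappa^{1/2}\|f\|,\qquad \mathcal E(f_0)\lesssim|\triangle|^{-4}\|f\|^2.
$$

*Proof.* The first bound is a version of an inequality of Stone (1985). Let $\operatorname{var}_0$ be the variance under the uniform law on $\mathcal Z$, under which the components are independent. For $j\ge1$, centering and (C2) give

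$$
\|f_j\|^2\lesssim\mathrm Ef_j^2\le\mathrm E\Big(f_j-\int_0^1 f_j\Big)^2\lesssim\operatorname{var}_0f_j\le\operatorname{var}_0f\lesssim\|f\|^2.
$$

Subtraction gives the bound for $f_0$.

By (C5), there are $O(\kappa)$ knot intervals and triangles, each of measure $\gtrsim1/\kappa$. Map each affinely to a reference interval or triangle. On polynomials of fixed degree there, the supremum norm, the $L_2$ norm and the maximum over a fixed set of interpolation nodes are equivalent, and each dominates the second derivatives. Now map back, taking for $\mathcal N$ the images of the nodes with the unused coordinates chosen arbitrarily. Each derivative on a triangle costs a factor $O(|\triangle|^{-1})$, and the remaining claims follow. ∎

Thus $\sup|\mathbf b|\lesssim\kappa^{1/2}$. The matrix $A_j$ that sends the coefficients of $f$ to those of $f_j$ has $|A_j|\lesssim1$. For $f=\theta^\top\mathbf b$, we can write $(\lambda/n)\mathcal E(f_0)=\theta^\top D\theta$ with $D\succeq0$ and $|D|\lesssim B$.

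**Lemma B.2.** *Let $F$ be a convex $C^2$ function on a Euclidean space, with $\nabla^2F\succeq\gamma\mathbf I$ on the closed ball of radius $r_0$ about $\theta_*$. If $|\nabla F(\theta_*)|<\gamma r_0$, then $F$ has a unique minimizer, at distance at most $|\nabla F(\theta_*)|/\gamma$ from $\theta_*$.*

*Proof.* Along any ray from $\theta_*$, the derivative at distance $t\le r_0$ is at least $\gamma t-|\nabla F(\theta_*)|$. It is therefore positive once $t>|\nabla F(\theta_*)|/\gamma$, and it stays positive beyond $r_0$ by convexity. So a minimizer exists, and all minimizers lie in the smaller ball, where $F$ is strictly convex. ∎

**Lemma B.3.** *Let $M_1,\dots,M_m$, $m\le n$, be independent random matrices of a common size, with at most $n$ rows and columns. Suppose that $|\mathrm EM_iM_i^\top|\le\nu^2$, $|\mathrm EM_i^\top M_i|\le\nu^2$ and $|M_i|\le\nu/\delta$. Then, for $t\ge3$,*

$$
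\mathrm P\Big\{\Big|n^{-1}\sum_i(M_i-\mathrm EM_i)\Big|>t\nu\delta\Big\}\le2n^{1-t/2}.
$$

*Proof.* Theorem 1.6 of Tropp (2012) states that independent centered $d_1\times d_2$ matrices $W_i$ with $|W_i|\le U$ satisfy

$$
\mathrm P\Big(\Big|\sum_i W_i\Big|\ge y\Big)\le(d_1+d_2)\exp\Big(-\frac{y^2/2}{\Sigma+Uy/3}\Big),
$$

where $\Sigma=\max(|\sum\mathrm EW_iW_i^\top|,|\sum\mathrm EW_i^\top W_i|)$. Take $W_i=M_i-\mathrm EM_i$, $U=2\nu/\delta$ and $y=nt\nu\delta$. Since $\Sigma\le n\nu^2$, the exponent is at most $-t^2\log n/(2+4t/3)\le-(t/2)\log n$. ∎

Taking $t$ large and using Borel–Cantelli, we obtain the bound $O(\nu\delta)$ simultaneously for any polynomial number of such averages. Vectors and scalars are included.

We truncate once for both stages. Let $\tau=n^{1/5}$ and

$$
\bar\varepsilon=\varepsilon\mathbf 1_{|\varepsilon|\le\tau}-\mathrm E(\varepsilon\mathbf 1_{|\varepsilon|\le\tau}\mid\mathbf Z),
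$$

$$
\xi=\bar\varepsilon\rho_1(\eta),\qquad\omega=\rho_2(\eta)-\bar\varepsilon\rho_1'(\eta),\qquad e=1+|\bar\varepsilon|.
$$

Then $|\xi|+|\omega|\lesssim e\lesssim\tau$, $\mathrm E(e^2\mid\mathbf Z)\lesssim1$, $\mathrm E(\xi\mid\mathbf Z)=0$ and $\mathrm E(\omega\mid\mathbf Z)=\rho_2(\eta)$.

By (C4), $\sum_i\mathrm P(|\varepsilon_i|>i^{1/5})<\infty$, so almost surely $\max_{i\le n}|\varepsilon_i|\le\tau$ for large $n$. The centering term in $\bar\varepsilon$ is $O(\tau^{-4})$, and hence $\varepsilon_i=\bar\varepsilon_i+O(\delta)$ for all $i\le n$. The functions $g^{-1}$, $\rho_1'$ and $\rho_2$ are Lipschitz on bounded sets. Therefore (1) gives, at every observation and for all $|t|\le1$,

$$
q_1(\eta,Y)=\xi+O(\delta),\qquad q_2(\eta+t,Y)=-\omega+O\{e(|t|+\delta)\}. \tag{B.1}
$$

### B.2. Proof of Theorem 1

Put $L=\mathbb P_n(\xi\mathbf b)$. Condition (C6) gives $\tau\kappa^{1/2}\lesssim1/\delta$. Lemma B.3 therefore applies to $\xi\mathbf c^\top\mathbf b$ with $\nu\asymp|\mathbf c|$, and to $\omega\mathbf b\mathbf b^\top$ and $e\mathbf b\mathbf b^\top$ with $\nu\asymp\kappa^{1/2}$. For the matrices, note that $|\mathrm E(e^2|\mathbf b|^2\mathbf b\mathbf b^\top)|\lesssim\kappa$. Thus, for any polynomial number of nonrandom vectors $\mathbf c$,

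$$
|\mathbf c^\top L|\lesssim|\mathbf c|\delta,\qquad|\mathbb P_n(\omega\mathbf b\mathbf b^\top)-\mathbf I|\lesssim\kappa^{1/2}\delta,\qquad|\mathbb P_n(e\mathbf b\mathbf b^\top)|\lesssim1. \tag{B.2}
$$

Taking $\mathbf c=A_j^\top\mathbf b(\mathbf z)$ for $\mathbf z\in\mathcal N$ yields

$$
|L|\lesssim\|L^\top\mathbf b\|_\infty\le\sum_{j=0}^p\|(A_jL)^\top\mathbf b\|_\infty\lesssim\kappa^{1/2}\delta. \tag{B.3}
$$

The pilot minimizes the convex function

$$
F(\theta)=-\mathbb P_n\ell\{g^{-1}(\theta^\top\mathbf b),Y\}+\theta^\top D\theta/2.
$$

Choose $\widetilde\theta$ so that each component of $\widetilde\theta^\top\mathbf b$ is uniformly within $B$ of the true component, and put $\theta_*=\widetilde\theta+L$. Then $\theta_*^\top\mathbf b-\eta=L^\top\mathbf b+O(B)$ tends to zero uniformly, and so $|\theta_*|\lesssim1$. Integrating (B.1) and using (B.3), we get

$$
q_1(\theta_*^\top\mathbf b,Y)=\xi-\omega\mathbf b^\top L+O(e\zeta),\qquad\zeta=B+\delta+\kappa\delta^2.
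$$

Since $1\in\mathcal G$, the last bound in (B.2) gives $\mathbb P_ne\lesssim1$. With Cauchy–Schwarz, it then gives $\mathbb P_n(e|\mathbf c^\top\mathbf b|)\lesssim1$ for every unit vector $\mathbf c$. Hence

$$
|\nabla F(\theta_*)|\lesssim|L-\mathbb P_n(\omega\mathbf b\mathbf b^\top)L|+\zeta+|D\theta_*|\lesssim\zeta.
$$

On the ball $|\theta-\theta_*|\le c_0\kappa^{-1/2}$, we have $\|\theta^\top\mathbf b-\eta\|_\infty\le Cc_0+o(1)$. For a small fixed $c_0$, (B.1) and (B.2) show that on this ball

$$
\nabla^2F(\theta)\succeq\mathbb P_n(\omega\mathbf b\mathbf b^\top)-\{C'c_0+o(1)\}\mathbb P_n(e\mathbf b\mathbf b^\top)\succeq\mathbf I/2.
$$

By (C6), $\kappa^{1/2}\zeta\to0$. Lemma B.2 now gives a unique minimizer

$$
\widehat\theta=\widetilde\theta+L+R,\qquad|R|\lesssim\zeta. \tag{B.4}
$$

By Lemma B.1 and (B.3), each component has $L_2$ error $O(B+\kappa^{1/2}\delta+\zeta)$ and uniform error $O(B+\kappa^{1/2}\delta+\kappa^{1/2}\zeta)$. Finally, $\zeta\lesssim B+\kappa^{1/2}\delta$ under (C6), and $\zeta\lesssim\delta$ under (C6′). ∎

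### B.3. Proof of Theorem 2

Conditions (C6′) and (C8) give

$$
|\mathbf b|\lesssim\tau,\qquad h\lesssim1/\tau,\qquad\tau\delta\lesssim h^{1/2},\qquad\tau^2\delta\to0. \tag{B.5}
$$

Let $A=\mathbf I-A_k$ and $\Delta=\widehat\alpha-\alpha+\sum_{k'\ne k}(\widehat\beta_{k'}-\beta_{k'})$. By Theorem 1 and (B.4),

$$
\Delta=\mathbf b^\top A(L+R)+O(\delta),\qquad|R|\lesssim\delta,\qquad\|\Delta\|_\infty\lesssim\tau\delta. \tag{B.6}
$$

Write $w=K_h(X_k-x)$, $\mathbf u=(1,(X_k-x)/h)^\top$ and $\mathbf 1_x=\mathbf 1(|X_k-x|\le h)$. Let $\varphi$ be any entry of $w\mathbf u\mathbf u^\top$, so that $|\varphi|\le w\lesssim h^{-1}\mathbf 1_x$. Also, $\mathrm E\mathbf 1_x\lesssim h$.

*Step 1: Kernel averages.* We show that, uniformly in $x\in[0,1]$,

$$
|(\mathbb P_n-\mathrm E)(\varphi\psi)|\lesssim1/\tau\quad\text{for }\psi\in\{\xi,\omega,e\}, \tag{B.7}
$$

$$
|\mathbb P_n(\varphi\omega\Delta)|\lesssim\delta. \tag{B.8}
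$$

Both left sides are Lipschitz in $x$ with constant $O(\tau h^{-2})=O(n^{7/5})$. It thus suffices to take $x$ in a grid of spacing $n^{-2}$. Lemma B.3 with $\nu\asymp h^{-1/2}$ and (B.5) give (B.7). In particular, $\mathbb P_n(we)\lesssim1$.

For (B.8), put

$$
\mathbf v=\mathbb P_n(\varphi\omega A^\top\mathbf b),\qquad\bar{\mathbf v}=\mathrm E\mathbf v,\qquad L_{\rm in}=\mathbb P_n(\mathbf 1_x\xi\mathbf b),\qquad L_{\rm out}=L-L_{\rm in}.
$$

For a unit vector $\mathbf c$, the function $f=\mathbf b^\top A\mathbf c$ does not depend on $x_k$. Bounding the density and integrating out $x_k$ gives

$$
|\mathbf c^\top\bar{\mathbf v}|=|\mathrm E\{\varphi\rho_2(\eta)f\}|\lesssim\|f\|_{L_1}\lesssim1.
$$

Hence $|\bar{\mathbf v}|\lesssim1$. This is the averaging effect that Wang and Yang (2007) exploit one B-spline at a time.

The summands of $\mathbf v$ and $L_{\rm in}$ are $O(\tau^2/h)$ and $O(\tau^2)$. By (B.5), Lemma B.3 applies to them with $\nu\asymp\tau h^{-1/2}$ and $\nu\asymp\tau h^{1/2}$, respectively, and gives

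$$
|\mathbf v-\bar{\mathbf v}|\lesssim\tau h^{-1/2}\delta\lesssim1,\qquad|L_{\rm in}|\lesssim\tau h^{1/2}\delta. \tag{B.9}
$$

Now split at the edge of the window:

$$
\mathbf v^\top L=\bar{\mathbf v}^\top L+(\mathbf v-\bar{\mathbf v})^\top L_{\rm in}+(\mathbf v-\bar{\mathbf v})^\top L_{\rm out}.
$$

The first term is $O(\delta)$ by (B.2). In the second, the powers of $h$ in (B.9) cancel, leaving $O(\tau^2\delta^2)=O(\delta)$.

For the third term, condition on which observations fall in the window and on their values. This fixes $\mathbf c=\mathbf v-\bar{\mathbf v}$, because $\varphi$ vanishes outside the window. The other observations are then independent, each with the law of $(\mathbf Z,Y)$ given $\mathbf 1_x=0$. That event depends only on $\mathbf Z$ and has probability at least $1/2$ for large $n$. Their summands $\xi\mathbf c^\top\mathbf b$ therefore have mean zero, variance $O(|\mathbf c|^2)$ and size $O(\tau^2|\mathbf c|)=O(|\mathbf c|/\delta)$. Lemma B.3 applies conditionally with $\nu\asymp|\mathbf c|$. Its probability bound is nonrandom, so it also holds unconditionally. A union bound over the grid and Borel–Cantelli give $|\mathbf c^\top L_{\rm out}|\lesssim|\mathbf c|\delta\lesssim\delta$.

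Since $|\mathbf v|\lesssim1$, (B.6) now yields

$$
\mathbb P_n(\varphi\omega\Delta)=\mathbf v^\top L+\mathbf v^\top R+O\{\delta\,\mathbb P_n(we)\}=O(\delta),
$$

which is (B.8).

*Step 2: Comparing the two fits.* Use the coordinates $\mathbf a=(a_0-\beta_k(x),ha_1)^\top$, and put $t(\mathbf a)=\beta_k(x)-\beta_k(X_k)+\mathbf a^\top\mathbf u$. The oracle and SBL estimators minimize the convex functions $F_0$ and $F_1$, respectively, where

$$
F_j(\mathbf a)=-\mathbb P_n\big[w\,\ell\{g^{-1}(\eta+t(\mathbf a)+j\Delta),Y\}\big].
$$

Inside the window, $|t(\mathbf a)|\lesssim h+|\mathbf a|$. So (B.1), (B.6) and (B.7) give, for small $|\mathbf a|$,

$$
\nabla^2F_j(\mathbf a)=\mathrm E\{w\rho_2(\eta)\mathbf u\mathbf u^\top\}+O(|\mathbf a|+1/\tau).
$$

At least one half of the window lies in $[0,1]$. The matrix $\int K(y)(1,y)^\top(1,y)\,dy$, taken over either $[0,1]$ or $[-1,0]$, is positive definite. Hence there are fixed $\gamma,c_1>0$ such that both Hessians are $\succeq\gamma\mathbf I$ on $|\mathbf a|\le2c_1$, for all $x$.

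By (B.1) and (B.7),

$$
\nabla F_0(\mathbf 0)=-\mathbb P_n(w\mathbf u\xi)+O(h+\delta)=O(1/\tau).
$$

Lemma B.2 gives a unique minimizer $\mathbf a^o$ of $F_0$, with $|\mathbf a^o|\lesssim1/\tau$. Because $\nabla F_0(\mathbf a^o)=\mathbf 0$,

$$
\begin{aligned}
\nabla F_1(\mathbf a^o)&=-\mathbb P_n\Big[w\mathbf u\int_0^{\Delta}q_2\{\eta+t(\mathbf a^o)+y,Y\}\,dy\Big]\\
&=\mathbb P_n(w\mathbf u\,\omega\Delta)+O\{\tau\delta\,(1/\tau+\tau\delta)\}=O(\delta),
\end{aligned}
$$

by (B.1), (B.5), (B.6) and (B.8). Apply Lemma B.2 to $F_1$ on the ball of radius $c_1$ about $\mathbf a^o$. It gives a unique minimizer within $O(\delta)$ of $\mathbf a^o$, uniformly in $x$. The two coordinates of this difference are the two terms in the theorem. ∎

### B.4. Proof of Corollary 1

Since $\sigma_{n,k}^{-1}\lesssim(nh)^{1/2}$ and $a_h\asymp(\log n)^{1/2}$, Theorem 2 gives

$$
\sup_x\sigma_{n,k}^{-1}(x)|\widehat\beta_k^{\rm SBL}(x)-\widehat\beta_k^o(x)|\lesssim(h\log n)^{1/2}=o(1/a_h).
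$$

Part (a) follows from Slutsky's theorem. For (b), fix $0<\alpha_1<\alpha_0<\alpha_2<1$. The gaps $Q_h(\alpha_1)-Q_h(\alpha_0)$ and $Q_h(\alpha_0)-Q_h(\alpha_2)$ are fixed positive multiples of $1/a_h$. Thus every limit point of the SBL coverage probability lies in $[1-\alpha_2,1-\alpha_1]$. Let $\alpha_1,\alpha_2\to\alpha_0$. ∎

### B.5. The Example in Remark 1

Let $p=1$, let $\mathbf Z$ be uniform, and take the logit link with $V(\mu)=\mu(1-\mu)$. Let $Y\ge0$ be independent of $\mathbf Z$, with $\mathrm P(Y>y)=(1+2y/5)^{-6}$. Then $\mathrm EY=1/2$ and $\eta=0$. With $H\asymp n^{-9/10}$, $|\triangle|\asymp1/\log n$ and $\lambda=1$, conditions (A1)–(A6) of Yu et al. hold.

With probability tending to one, every knot interval contains at most $Cn^{1/10}$ observations, and some $Y_{i_0}$ exceeds $n^{1/7}$. Choose a B-spline $f$ with $0\le f\le1$ and $f(X_{i_01})\ge1/(\varrho+1)$. Its mean can be absorbed into the spatial component, so $f$ belongs to $\mathcal G$ and has zero penalty. As $t\to\infty$, the slope of (2) along $tf$ tends to

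$$
\sigma^{-2}\sum_i(Y_i-1)f(X_{i1})\ge\sigma^{-2}\{n^{1/7}/(\varrho+1)-C'n^{1/10}\}>0.
$$

So no maximizer exists. This response has no finite positive exponential moment. For regular exponential families, we neither prove nor refute the pilot rate in the part of (A6) outside (C6).
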